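\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\hg}{\hat{\boldsymbol{g}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\AVG}{\mathsf{AVG}}
\newcommand{\DES}{\mathsf{DESCEND}}
\newcommand{\COR}{\mathsf{CORRECT}}
\newcommand{\done}{\hfill$\square$\vspace{0.2cm}}

\begin{document}
\title{Exact Linear Convergence and Optimal Energy Scaling for Learning over Multiple Access Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how $N$ wireless nodes and a network edge can minimize the average of the nodes' losses when the uplink is a noisy fading multiple access channel (MAC). For smooth strongly convex objectives, the analog method of Sery and Cohen and its accelerated version converge linearly only down to an error floor. We develop a Zooming Gradient Multiple Access (ZGMA) algorithm that has no floor. For every finite $N$, its expected error tends to zero at the accelerated linear rate, up to logarithmic factors in the number of slots. It uses bounded average power and no channel inversion. We also prove a converse for arbitrary interactive protocols. Together, the two results show that the least energy per node needed for error $\epsilon$ is of order $(d\sigma_w^2/\mu_h^2)\log(1+G^2/(2\mu N^2\epsilon))$ in large networks. Here $d$ is the dimension, $\sigma_w^2$ the noise variance, $\mu_h$ the mean channel gain, $\mu$ the strong convexity constant, and $G^2$ the mean squared local gradient at the optimum. When $\epsilon\to0$ and $N^2\epsilon\to\infty$, the formula is asymptotically exact, including its constant.
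\end{abstract}

\section{Introduction}

A network edge and $N$ wireless nodes wish to compute
\begin{equation}\label{eq:problem}
\bt^*=\argmin_{\bt\in\mathbb{R}^d}F(\bt),\qquad F(\bt)\triangleq\frac1N\sum_{n=1}^Nf_n(\bt),
\end{equation}
where the loss $f_n$ is stored at node $n$ only. This is the basic training task of federated learning, and it also arises in sensor networks. Two resources limit how well it can be solved over a radio link: the number of time slots and the energy that the nodes radiate. This paper determines how much energy is needed. It also shows that this amount suffices when the number of slots is only logarithmic in the target accuracy.

\subsection{Analog Aggregation using MAC}

When the nodes modulate the same $d$ waveforms at the same time, the channel adds their signals. One slot then gives the edge a noisy estimate of a sum of $N$ vectors. Sery and Cohen \cite{SC} built the Gradient-Based Multiple Access (GBMA) algorithm on this fact. Each node sends its gradient with amplitude $\sqrt{E_N}$ and corrects only the channel phase. The edge takes a step of size $\beta$ along the received vector. For strongly convex $F$, their main result \cite[Theorem 1]{SC} is
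\begin{equation}\label{eq:SC}
\E[F(\bt_k)]-F(\bt^*)\le c^k\frac{Lr_0^2}{2}+\frac{L\beta^2}{2(1-c)}\left(\frac{\sigma_h^2\delta\overline L^2(2+\delta)}{N}+\frac{d\sigma_w^2}{E_NN^2}\right).
\end{equation}
Here $c<1$, $r_0$ is the initial distance, $\delta$ is the diameter of the parameter set, $L$ and $\overline L$ are smoothness constants, and $\sigma_h^2$ is the variance of the gains. They concluded that the centralized rate is approached as $N\to\infty$ if $E_N$ decays polynomially more slowly than $N^{-2}$.

\subsection{The Error Floor in Learning over MAC}

The second term of \eqref{eq:SC} does not decay with $k$. The accelerated algorithm AGMA of Paul, Friedman and Cohen \cite{PFC} improves the dependence of $c$ on the condition number, but has a floor of the same kind. In both bounds the floor is at least a constant times $(1-c)(\sigma_h^2/N+d\sigma_w^2/(E_NN^2))$. To certify error $\epsilon$ under fading, they therefore need at least order $(N\epsilon)^{-1}\log(1/\epsilon)$ slots, and $kE_N$ of at least order $(N^2\epsilon)^{-1}\log(1/\epsilon)$.

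\emph{This leaves two questions. Can a network of fixed size and bounded power converge linearly to the exact solution while computing over the air? How much energy is necessary for a given accuracy, whatever the algorithm?} We answer both in the channel model of \cite{SC}.

\subsection{Main Results}

\noindent\textbf{Algorithm Development:} In ZGMA the edge keeps an anchor point and an estimate of the global gradient there. The nodes send amplified differences between their current gradients and their anchor gradients. Differences cannot reveal an error in the edge's estimate, so this error is measured separately, with signals reduced modulo a shrinking scale. A randomized test enlarges the scale when the error has outgrown it. Fading is removed by resending the part of each signal that the previous slot failed to deliver.\vspace{0.2cm}

\noindent\textbf{Performance Analysis:} Let $\kappa$ be the condition number of $F$, and put
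\begin{equation}\label{eq:Lambda}
E_0\triangleq\frac{d\sigma_w^2}{\mu_h^2},\qquad\Lambda\triangleq\frac{G^2}{2\mu N^2\epsilon}.
\end{equation}
\begin{enumerate}
\item Both floor terms of \eqref{eq:SC} can be removed, for every $N$ and $d$ (Theorem~\ref{th:main}). In large networks, ZGMA reaches error $\epsilon$ in $O((\sqrt\kappa+\log N)\log(1/\epsilon))$ slots with energy $O(E_0\log(1+\Lambda))$ per node. For fixed $N$, both resources drop from polynomial to logarithmic in $1/\epsilon$.
\item Every protocol needs energy $\Omega(E_0\log(1+\Lambda))$, even with unlimited slots, nonlinear coding and perfect feedback (Theorem~\ref{th:converse} and Corollary~\ref{cor:law}).
\item In the low-energy regime that motivated \cite{SC}, namely $\epsilon\to0$ and $\Lambda\to0$, the minimum energy is $(1+o(1))E_0\Lambda$ (Theorem~\ref{th:sharp}).
\end{enumerate}

\subsection{Related Work}

The closest results are \cite{SC,PFC}. Analyses with stochastic local gradients include \cite{COTAF}, which increases the amplification as the updates shrink, and \cite{WS,XMES}. Their rates are sublinear, as is unavoidable with sampling noise. Lower bounds for over-the-air optimization were proved by Jha, Mayekar and Tyagi \cite{JMT} for one node and by Jha \cite{Jha} for the Gaussian MAC. They concern encoders that see one noisy gradient sample at a time, and they do not cover nodes that know their own losses.

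On error-free digital links, quantized gradient methods converge linearly, and bit-complexity lower bounds are known \cite{TL,AK}. Each node sends a separate message there, so the total communication grows linearly with $N$. On the Gaussian MAC, Nazer and Gastpar \cite[Theorem 3]{NG}, building on \cite{KZ}, computed a sum by one uncoded transmission followed by modulo-lattice refinements. Their distortion decays exponentially, for fixed i.i.d.\ Gaussian sources, without fading, as the block length tends to infinity. Our correction step follows their plan. It must in addition handle worst-case gradients that change over time, fading, and wrap-around errors, which have constant probability in fixed dimension. Lattice codes were applied to federated learning in \cite{AV}.

Several other ingredients are borrowed. Anchored gradient differences come from SVRG \cite{JZ}, and the inner iteration and its potential are Nesterov's \cite{Nes}. Resending a residual is a form of error feedback \cite{Seide}. Random rotation followed by modular reduction appears in \cite{Bon,MST}, and zooming in and out comes from quantized control \cite{BL}. Part a) of Theorem~\ref{th:converse} is a standard comparison of rate-distortion with capacity per unit energy; see \cite{Jain}. To our knowledge, Theorem~\ref{th:main}, part b) of Theorem~\ref{th:converse}, and the resulting energy laws are new.\vspace{0.2cm}

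\emph{Notations:} Bold symbols are vectors or matrices, and logarithms are natural. The letter $C$ is an absolute constant that may change between occurrences. We write $[x]_R$ for the representative of $x$ modulo $R$ in $[-R/2,R/2)$, coordinatewise for vectors.

\section{System Model and Problem Statement}\label{sec:model}

Fix $0<\mu\le L\le\overline L$, constants $G,\Delta>0$ and a starting point $\bt_0$. The class $\mathcal F$ consists of all $(f_1,\dots,f_N)$ with the following properties. Each $f_n$ is convex with $\overline L$-Lipschitz gradient, $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and
\begin{equation}\label{eq:class}
\frac1N\sum_{n=1}^N\|\nabla f_n(\bt^*)\|^2\le G^2,\qquad F(\bt_0)-F(\bt^*)\le\Delta .
\end{equation}
The proof of \eqref{eq:SC} places each local minimizer within distance $\delta$ of $\bt^*$. In that setting $G=\overline L\delta$ and any $\Delta\ge Lr_0^2/2$ satisfy \eqref{eq:class}.

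In slot $k$, node $n$ sends $\bs x_{n,k}\in\mathbb R^d$ on $d$ orthonormal waveforms. After phase correction and matched filtering, the edge observes
\begin{equation}\label{eq:channel}
\bs y_k=\sum_{n=1}^Nh_{n,k}\bs x_{n,k}+\bs w_k,\qquad\bs w_k\sim\mathcal N(\bs0,\sigma_w^2\bs I_d).
\end{equation}
The gains are i.i.d.\ with mean $\mu_h>0$ and variance $\sigma_h^2<\infty$. The noise vectors are independent of each other and of the gains, and $\sigma_w>0$. As in \cite{SC}, each node knows its own channel state, the model constants are known, and the edge broadcasts without error after each slot. We put
\[
\kappa\triangleq L/\mu,\qquad\overline\kappa\triangleq\overline L/\mu,\qquad\chi\triangleq\sigma_h^2/\mu_h^2 .
\]

\begin{definition}
A \emph{protocol} runs for an arbitrary fixed number $K$ of slots. The signal $\bs x_{n,k}$ is any measurable function of $f_n$, a shared random seed, and the outputs and gains of earlier slots. The estimate $\bt_K$ is a function of the seed and of all outputs and gains. Its \emph{error} is $\E[F(\bt_K)]-F(\bt^*)$, and the \emph{energy per node} is
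\[
\En_K\triangleq\frac1N\sum_{n=1}^N\sum_{k=1}^K\E\|\bs x_{n,k}\|^2 .
\]
The \emph{minimum energy} $\En^*(N,\epsilon)$ is the infimum of $\sup_{\mathcal F}\En_K$ over protocols whose error is at most $\epsilon$ on all of $\mathcal F$.
\end{definition}

A signal may not depend on the gain of the current slot. This expresses the absence of power control; Section~\ref{ssec:discussion} examines what power control would add.

\section{Zooming Gradient Learning over MAC}\label{sec:alg}

The state of ZGMA consists of an anchor $\bt$, an estimate $\hg$ of $\nabla F(\bt)$, and a scale $s>0$. The scale is the edge's guess of the size of the remaining error. The algorithm is built from three routines. The edge broadcasts all query points, scales and random directions.

\subsection{Averaging without Channel Inversion}

The routine $\AVG(\bs z_n;\nu,\zeta)$ estimates the mean of vectors $\bs z_1,\dots,\bs z_N$ held by the nodes. The parameter $\nu>0$ controls the receiver noise, and $\zeta>0$ controls the fading distortion. Let $\rho\triangleq\chi/(1+\chi)$, with $\rho^0=1$, and let $J$ be the least positive integer with $\chi\rho^{J-1}\le N\zeta$. Start from $\bs z_n^{(0)}=\bs z_n$. In slot $j=1,\dots,J$ of the call, node $n$ transmits and then updates its residual:
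\[
\bs x_{n,j}=A_jc_j\bs z_n^{(j-1)},\qquad\bs z_n^{(j)}=(1-c_jh_{n,j})\bs z_n^{(j-1)}.
\]
The coefficients are deterministic:
\[
c_j=\frac{1-\rho}{\mu_h}\ \ (j<J),\qquad c_J=\frac1{\mu_h},\qquad A_j^2=\frac{d\sigma_w^2}{N^2\nu(1-\sqrt\rho)\rho^{(j-1)/2}} .
\]
The edge outputs $\hat{\bs z}=N^{-1}\sum_j\bs y_j/A_j$. Scalars are averaged by using only the first coordinate.

There is also a \emph{phase-only version}, which uses no gain values at all. It has $J=\max\{1,\lceil\chi/(N\zeta)\rceil\}$ slots. In each of them node $n$ sends $A\bs z_n/\mu_h$, where $A^2=d\sigma_w^2/(JN^2\nu)$. The output is $\sum_j\bs y_j/(JNA)$.

\subsection{Descent from the Anchor}

The routine $\DES(\bt,\hg;s,\eta)$ has a parameter $\eta\in(0,1]$. Put $\tau=\kappa^{-1/2}$, $T=\lceil\sqrt\kappa\log(4/\eta)\rceil$ and $\bs p_0=\bs u_0=\bt$. For $i=0,\dots,T-1$, compute
\begin{align*}
\bs q_i&=(\bs p_i+\tau\bs u_i)/(1+\tau),\\
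\bs v_i&=\hg+\AVG\Big(\nabla f_n(\bs q_i)-\nabla f_n(\bt);\ \frac{\eta s^2}{4\tau},\ \frac{\eta}{208\tau\overline\kappa}\Big),\\
\bs p_{i+1}&=\bs q_i-\bs v_i/L,\qquad\bs u_{i+1}=(1-\tau)\bs u_i+\tau\bs q_i-\tau\bs v_i/\mu .
\end{align*}
The new anchor is $\bt^+=\bs p_T$, and the new gradient estimate is
\[
\hg^+=\hg+\AVG\Big(\nabla f_n(\bt^+)-\nabla f_n(\bt);\ \frac{\eta s^2}{2},\ \frac{\eta}{16\overline\kappa}\Big).
\]

\subsection{Correction and Zooming}

The routine $\COR$ updates $\hg$ and $s$. It has two branches.

\emph{Linear branch ($s\ge G/N$).} Replace $\hg$ by
\[
\AVG\Big(\nabla f_n(\bt);\ \frac{s^2}{128},\ \frac1{256(\overline\kappa+G^2/s^2)}\Big),
\]
and halve $s$.

\emph{Modulo branch ($s<G/N$).} Put $R=2^{25}s$, $R_d=R/\sqrt d$, $\nu=2^{-11}s^2$ and $\zeta=2^{-59}N^{-2}$.
\begin{enumerate}
\item \emph{Test.} Draw $\bs a\sim\mathcal N(\bs0,\bs I_d)$ and compute $\hat z=\AVG([\ip{\bs a}{\nabla f_n(\bt)}]_{NR};\nu,\zeta)$. An \emph{alarm} occurs if $|[\ip{\bs a}{\hg}-\hat z]_R|>64s$. In that case keep $\hg$, multiply $s$ by $64$, and skip the next step.
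\item \emph{Refinement.} Draw a uniformly random orthogonal matrix $\bs Q$ and compute $\hat{\bs z}=\AVG([\bs Q\nabla f_n(\bt)]_{NR_d};\nu,\zeta)$. Replace $\hg$ by $\hg-\bs Q^T[\bs Q\hg-\hat{\bs z}]_{R_d}$, and halve $s$.
\end{enumerate}

ZGMA starts from $\bt=\bt_0$, $\hg=\bs0$ and $s=\sqrt{\mu\Delta}$. Each \emph{epoch} runs $\COR$, and then runs $\DES$ with the updated $\hg,s$ and with $\eta=1/128$. From the first modulo epoch on, epochs are padded with silent slots to their largest possible length, so all epoch boundaries are deterministic. The estimate $\bt_k$ is the anchor after the last epoch completed by slot $k$.

\subsection{Implementation Discussion of the ZGMA Algorithm}

A node uses only its own gradients and its own past gains. The edge needs no channel state, and the target error is not an input. The constants of the modulo branch were chosen to shorten the proof, and they make the constant in Theorem~\ref{th:main} far too large for direct use. They play no part in Theorem~\ref{th:sharp}. Our contribution is theoretical, and we report no simulations.

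\begin{remark}[Spreading]\label{rem:spread}
Suppose that each signal $\bs x$ is sent as $\bs x/\sqrt M$ in $M$ consecutive slots, and that the edge divides the sum of the outputs by $\sqrt M$. The result is the channel \eqref{eq:channel} with $\chi$ replaced by $\chi/M$. The energy of the signal is unchanged and is divided equally among the $M$ slots.
\end{remark}

\section{Preliminaries}

We recall the standard facts used in the proofs.

\begin{lemma}[{\cite[Section 2.1]{Nes}}]\label{lem:std}
Let $f$ be convex on $\mathbb R^d$ with $L$-Lipschitz gradient. Then
\[
\frac{1}{2L}\|\nabla f(\bs p)-\nabla f(\bs q)\|^2\le f(\bs p)-f(\bs q)-\ip{\nabla f(\bs q)}{\bs p-\bs q}\le\frac L2\|\bs p-\bs q\|^2 .
\]
If $f$ is also $\mu$-strongly convex, the middle expression lies between $\frac\mu2\|\bs p-\bs q\|^2$ and $\frac1{2\mu}\|\nabla f(\bs p)-\nabla f(\bs q)\|^2$.
\end{lemma}

An error $\be$ in the anchor gradient tilts the objective to $F_{\be}\triangleq F+\ip{\be}{\cdot}$. Let $\bt^*_{\be}$ be the minimizer of $F_{\be}$. Define the scaled gaps $D_{\be}\triangleq\mu(F_{\be}-\min F_{\be})$ and $D\triangleq D_{\bs0}$.

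\begin{lemma}\label{lem:tilt}
For all $\bt$ and $\be$,
\begin{gather}
\mu^2\|\bt-\bt_{\be}^*\|^2\le2D_{\be}(\bt)\le\|\nabla F_{\be}(\bt)\|^2\le2\kappa D_{\be}(\bt),\label{eq:t1}\\
\frac1N\sum_n\|\nabla f_n(\bt)-\nabla f_n(\bt_{\be}^*)\|^2\le2\overline\kappa D_{\be}(\bt),\label{eq:t2}\\
D_{\be}(\bt)\le2D(\bt)+\|\be\|^2,\qquad D(\bt)\le2D_{\be}(\bt)+\|\be\|^2.\label{eq:t3}
\end{gather}
\end{lemma}

\emph{Proof:} Apply Lemma~\ref{lem:std} at $\bs q=\bt_{\be}^*$. For $F_{\be}$ it gives \eqref{eq:t1}. For the $f_n$ it gives \eqref{eq:t2} after averaging, because $\nabla F(\bt_{\be}^*)=-\be$. Strong convexity gives $\min F_{\be}\ge F_{\be}(\bt^*)-\|\be\|^2/(2\mu)$. Hence
\[
D_{\be}(\bt)\le D(\bt)+\mu\ip{\be}{\bt-\bt^*}+\tfrac12\|\be\|^2\le2D(\bt)+\|\be\|^2 .
\]
Exchanging the roles of $F$ and $F_{\be}$ completes \eqref{eq:t3}.\done

From information theory \cite{CT} we use the chain rule and two inequalities. A vector in $\mathbb R^d$ with second moment at most $dv$ has differential entropy at most $\frac d2\log(2\pi\mathrm ev)$. By Pinsker's inequality, the squared difference between the means of two laws on $\{-1,1\}$ is at most twice their relative entropy.

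\section{Performance Analysis}\label{sec:perf}

Throughout this section, $E_0$ and $\Lambda$ are given by \eqref{eq:Lambda}. We also use the relative accuracy
\[
\omega\triangleq\frac{2\mu\epsilon}{G^2}=\frac1{N^2\Lambda}.
\]
All proofs are in the Appendix.

\subsection{Analyzing ZGMA for a Strongly Convex Objective}

The length of an epoch is governed by
\[
\ell(x)\triangleq(1+\chi)\left[\sqrt\kappa\,\log\Big(2+\frac{\chi\overline\kappa}{N\sqrt\kappa}\Big)+\log\big(1+\chi N\min\{1,x\}\big)\right].
\]

\begin{theorem}\label{th:main}
Let $N,d\ge1$, and assume $\Delta\ge G^2/(\mu N^2)$, enlarging $\Delta$ if necessary. On every instance in $\mathcal F$, ZGMA has the following properties.

a) (Linear convergence with no floor.) For all $k\ge0$,
\begin{equation}\label{eq:linear}
\E[F(\bt_k)]-F(\bt^*)\le C\Delta\exp\Big(-\frac{k}{C\ell(1)}\Big).
\end{equation}
The energy per node in any one slot is at most $C(1+\chi)^2E_0(1+\overline\kappa/N^2)$.

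b) (Slots and energy for error $\epsilon$.) For each $0<\epsilon\le\Delta/2$ there is a deterministic $K\le C\ell(\Lambda)\log(\Delta/\epsilon)$ such that the error is at most $\epsilon$ for all $k\ge K$, and
\begin{equation}\label{eq:energy}
\En_K\le C(1+\chi)^2E_0\left[\log(1+\Lambda)+\frac{\overline\kappa}{N^2}\log\frac\Delta\epsilon\right].
\end{equation}

c) (Phase knowledge only.) With the phase-only version of $\AVG$, parts a) and b) hold without the factors $(1+\chi)^2$, and with $\ell(x)$ replaced by $\sqrt\kappa+\chi\overline\kappa/N+\chi N\min\{1,x\}$.
\end{theorem}

\subsection{Analyzing the Energy Required by Any Protocol}

\begin{theorem}\label{th:converse}
Assume $\Delta\ge G^2/\mu$.

a) For every $\epsilon>0$,
\[
\En^*(N,\epsilon)\ge\frac{E_0}{1+\chi}\log\frac{2\Lambda}{\pi\mathrm e}.
\]

b) If $\omega\le1/27$, then for every integer $1\le m\le N$,
\[
\En^*(N,\epsilon)\ge\frac{m\lfloor N/m\rfloor}{N}\cdot\frac{(1-3\omega^{1/3})^2}{(1+\chi/m)(1+m^2\Lambda)}\cdot E_0\Lambda .
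\]
\end{theorem}

The upper and lower bounds meet when the network is large and the target error is small. No relation between $N$ and $\epsilon$ is needed.

\begin{corollary}\label{cor:law}
Assume $\Delta\ge G^2/\mu$, and let $n_*=\min\{N^2,1/\omega\}$. If $n_*\ge216$ and $n_*\ge\overline\kappa\log(2\mu\Delta n_*/G^2)$, then
\[
\frac{E_0}{10(1+\chi)}\log(1+\Lambda)\le\En^*(N,\epsilon)\le CE_0\log(1+\Lambda).
\]
Under the same conditions, the right side of \eqref{eq:energy} is at most $C(1+\chi)^2E_0\log(1+\Lambda)$.
\end{corollary}

In the low-energy regime we can identify the constant.

\begin{theorem}\label{th:sharp}
Fix the channel law and $d,\mu,L,\overline L,G,\Delta$, with $\Delta\ge G^2/\mu$. If $\epsilon\to0$ and $N^2\epsilon\to\infty$, then
\[
\En^*(N,\epsilon)=(1+o(1))\,\frac{d\,\sigma_w^2\,G^2}{2\mu\,\mu_h^2\,N^2\epsilon}.
\]
For every fixed factor larger than one, energy within that factor of this value is attained with $O(\log^2(1/\epsilon))$ slots.
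\end{theorem}

\subsection{Analyzing ZGMA for a Convex Objective}

\begin{corollary}\label{cor:convex}
Drop strong convexity. Assume that $F$ has a minimizer $\bt^*$ that satisfies the first condition of \eqref{eq:class} and $\|\bt_0-\bt^*\|\le r_0$. For fixed $N$ and fixed model constants, ZGMA applied to regularized losses reaches error $\epsilon$ in $O(\epsilon^{-1/2}\log^2(1/\epsilon))$ slots, with energy $O(\epsilon^{-1}\log(1/\epsilon))$ per node.
\end{corollary}

For fixed $N$ under fading, \cite[Theorem 2]{SC} needs order $\epsilon^{-2}$ of both resources. The $O(1/k^2)$ guarantee of \cite{PFC} covers fewer than $N$ iterations. We do not claim that the energy in Corollary~\ref{cor:convex} is optimal.

\subsection{Discussion of the Main Theorems}\label{ssec:discussion}

\subsubsection{\textbf{Form of the error bound}}
The bound \eqref{eq:SC} has an initial-distance term, a fading term and a noise term. Only the first has a counterpart in \eqref{eq:linear}. For $N\ge\chi\overline\kappa/\sqrt\kappa$ and bounded $\chi$, we have $\ell(1)=O(\sqrt\kappa+\log N)$. If moreover $\epsilon\ge G^2/(\mu N)$, then $\ell(\Lambda)=O(\sqrt\kappa)$, and the slot count has the same order as the iteration count of centralized accelerated descent. With equal gains, $\ell(1)=O(\sqrt\kappa)$ for every $N$.

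By Remark~\ref{rem:spread}, linear convergence persists under any positive budget $P$ on the energy per node per slot. Faster than geometric decay is impossible. Under that budget, Theorem~\ref{th:converse}a) bounds the worst-case error after $k$ slots from below by
\[
\frac{G^2}{\pi\mathrm e\mu N^2}\exp\Big(-\frac{(1+\chi)Pk}{E_0}\Big).
\]

\subsubsection{\textbf{Energy scaling laws}}
Corollary~\ref{cor:law} shows a transition at $\epsilon\approx G^2/(\mu N^2)$. Above it, the best error is inversely proportional to the energy, and the factor $N^{-2}$ found sufficient in \cite{SC} is also necessary. Below it, the best error is exponentially small in the energy. The corollary also decides when the energy of the whole network can vanish. As $N\to\infty$ and $\epsilon\to0$, we have $N\En^*(N,\epsilon)\to0$ if and only if $N\epsilon\to\infty$. The constant in Theorem~\ref{th:sharp} involves neither the smoothness constants nor the variance of the fading.

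\subsubsection{\textbf{Comparison with power control}}
Suppose that $|h_{n,k}|\le h_{\max}$, and let a node's signal depend also on its own current gain. The minimum energy in the regime of Theorem~\ref{th:sharp} then becomes $(1+o(1))E_0\Lambda/(1+\chi)$; see Appendix~\ref{app:sharp}. Local power control thus saves exactly the factor $1+\chi$. The saving is obtained by making the amplitude proportional to the gain, which is the opposite of channel inversion.

\section{Conclusion}

The error floor of analog gradient learning over a fading MAC can be removed at every network size, with bounded average power and without channel inversion. ZGMA does so at an accelerated rate. In large networks its energy is optimal up to a factor that depends only on $\chi$, and we found the exact minimum in the low-energy regime. Three questions remain open: the exact constant when $\Lambda$ does not vanish, the necessity of the $\log N$ term in the slot count, and the true dependence of the energy on $\overline\kappa$ in networks too small for Corollary~\ref{cor:law}.

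\section{Appendix}

\subsection{Proof of Theorem \ref{th:main}}

We prove one lemma for each routine and then combine them. In each lemma, expectations are conditional on the inputs of the routine, and ``energy'' means expected energy per node. Put $\Gamma\triangleq(1-\sqrt\rho)^{-2}$. Since $1-\sqrt\rho\ge(1-\rho)/2$, we have $\Gamma\le4(1+\chi)^2$.

\begin{lemma}\label{lem:avg}
Let $Z=\frac1N\sum_n\|\bs z_n\|^2$. The output of $\AVG(\bs z_n;\nu,\zeta)$ is $\frac1N\sum_n\bs z_n+\bs\xi$, where
\[
\E\bs\xi=\bs0,\qquad\E\|\bs\xi\|^2\le\nu+\zeta Z .
\]
The energy is at most $\Gamma E_0Z/(N^2\nu)$, and $J\le2+(1+\chi)\log(1+\chi/(N\zeta))$. The phase-only version satisfies the same error and energy bounds with $\Gamma=1$, and has $J\le1+\chi/(N\zeta)$.
\end{lemma}

\emph{Proof:} Since $h_{n,j}\bs x_{n,j}/A_j=\bs z_n^{(j-1)}-\bs z_n^{(j)}$, the output telescopes, and
\[
\bs\xi=-\frac1N\sum_n\bs z_n^{(J)}+\frac1N\sum_j\frac{\bs w_j}{A_j}.
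\]
For $j<J$ we have $\E(1-c_jh_{n,j})^2=\rho$. The last factor $1-c_Jh_{n,J}$ has mean zero and variance $\chi$. So the vectors $\bs z_n^{(J)}$ are independent and centered, and the first term has second moment $\chi\rho^{J-1}Z/N\le\zeta Z$. The second term is centered and independent of the first. Its second moment is $\nu(1-\sqrt\rho)\sum_j\rho^{(j-1)/2}\le\nu$. The energy is
\[
\sum_jA_j^2c_j^2\rho^{j-1}Z\le\frac{E_0Z}{N^2\nu}\sum_j\frac{\rho^{(j-1)/2}}{1-\sqrt\rho}\le\frac{\Gamma E_0Z}{N^2\nu}.
\]
The bound on $J$ follows from $\log(1/\rho)\ge1-\rho=1/(1+\chi)$. In the phase-only version the error is centered with second moment $\chi Z/(JN)+\nu$, and the energy is $JA^2Z/\mu_h^2=E_0Z/(N^2\nu)$.\done

\begin{lemma}\label{lem:des}
Let $\be=\hg-\nabla F(\bt)$ and $B=2D(\bt)+\|\be\|^2+s^2$. The output of $\DES(\bt,\hg;s,\eta)$ satisfies
\[
\E D_{\be}(\bt^+)\le\eta B,\qquad\E\|\hg^+-\nabla F(\bt^+)\|^2\le\|\be\|^2+\eta B .
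\]
The energy is at most $C_\eta\Gamma E_0\overline\kappa B/(N^2s^2)$, where $C_\eta$ depends only on $\eta$.
\end{lemma}

\emph{Proof:} Translate coordinates so that $\bt^*_{\be}=\bs0$. By Lemma~\ref{lem:avg}, $\bs v_i=\nabla F_{\be}(\bs q_i)+\bs\xi_i$, with $\bs\xi_i$ centered given the past. Define
\[
\Phi_i\triangleq D_{\be}(\bs p_i)+\frac{\mu^2}2\|\bs u_i\|^2 .
\]
By \eqref{eq:t1} and \eqref{eq:t3}, $D_{\be}(\bt)\le B$ and $\Phi_0\le2B$.

First suppose that $\bs\xi_i=\bs0$. Write $\bs g=\nabla F_{\be}(\bs q_i)$ and $\bs r=(1-\tau)\bs u_i+\tau\bs q_i$. Smoothness, convexity and strong convexity give
\begin{align*}
D_{\be}(\bs p_{i+1})&\le D_{\be}(\bs q_i)-\tfrac{\tau^2}2\|\bs g\|^2,\\
D_{\be}(\bs q_i)&\le(1-\tau)\big[D_{\be}(\bs p_i)+\mu\ip{\bs g}{\bs q_i-\bs p_i}\big]+\tau\big[\mu\ip{\bs g}{\bs q_i}-\tfrac{\mu^2}2\|\bs q_i\|^2\big],\\
\tfrac{\mu^2}2\|\bs u_{i+1}\|^2&\le\tfrac{\mu^2}2\big[(1-\tau)\|\bs u_i\|^2+\tau\|\bs q_i\|^2\big]-\tau\mu\ip{\bs g}{\bs r}+\tfrac{\tau^2}2\|\bs g\|^2 .
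\end{align*}
Add the three lines. The inner products cancel, because
\[
(1-\tau)(\bs q_i-\bs p_i)+\tau(\bs q_i-\bs r)=(1-\tau)\big[(1+\tau)\bs q_i-\bs p_i-\tau\bs u_i\big]=\bs0 .
\]
So $\Phi_{i+1}\le(1-\tau)\Phi_i$ without noise. A centered $\bs\xi_i$ increases the expectation of each of the two terms of $\Phi_{i+1}$ by at most $\frac{\tau^2}2\E\|\bs\xi_i\|^2$, the first by smoothness. Hence
\begin{equation}\label{eq:phi}
\E\Phi_{i+1}\le(1-\tau)\E\Phi_i+\tau^2\E\|\bs\xi_i\|^2 .
\end{equation}

Next we bound the noise. Smoothness, Young's inequality, \eqref{eq:t1} and $\|\bs q_i-\bs p_i\|\le\tau\|\bs u_i-\bs p_i\|$ give
\[
D_{\be}(\bs q_i)\le2D_{\be}(\bs p_i)+\mu L\|\bs q_i-\bs p_i\|^2\le2D_{\be}(\bs p_i)+2\mu^2\|\bs u_i\|^2+2\mu^2\|\bs p_i\|^2\le6\Phi_i .
\]
By \eqref{eq:t2}, for every $\bs q$,
\begin{equation}\label{eq:Z}
Z(\bs q)\triangleq\frac1N\sum_n\|\nabla f_n(\bs q)-\nabla f_n(\bt)\|^2\le4\overline\kappa\big(D_{\be}(\bs q)+B\big).
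\end{equation}
Suppose that $\E\Phi_i\le2B$. Then $\E Z(\bs q_i)\le52\overline\kappa B$, and Lemma~\ref{lem:avg} gives $\tau\E\|\bs\xi_i\|^2\le\eta s^2/4+\eta B/4\le\eta B/2$. By \eqref{eq:phi},
\[
\E\Phi_{i+1}\le(1-\tau)\E\Phi_i+\tau\eta B/2\le2B .
\]
By induction this holds for all $i<T$. Therefore $\E D_{\be}(\bt^+)\le\E\Phi_T\le2B\exp(-\tau T)+\eta B/2\le\eta B$.

Now \eqref{eq:Z} gives $\E Z(\bt^+)\le8\overline\kappa B$. So the last call adds to $\be$ a centered error with second moment at most $\eta s^2/2+\eta B/2\le\eta B$. Finally, the energy of all $T+1$ calls is at most
\[
\frac{\Gamma E_0\overline\kappa B}{N^2\eta s^2}(208\,\tau T+16),
\]
and $\tau T\le1+\log(4/\eta)$.\done

For a state $(\bt,\hg,s)$ with $\be=\hg-\nabla F(\bt)$, define
\[
W\triangleq D(\bt)+\|\be\|^2,\qquad X\triangleq W/s^2 .
\]
The next lemma holds however large $X$ is. This is what lets the algorithm recover from wrap-around errors.

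\begin{lemma}\label{lem:cor}
Let $\be'$ be the error of the gradient estimate after $\COR$, and let $\lambda\in\{1/2,64\}$ be the factor applied to $s$. Then
\begin{equation}\label{eq:cor}
\E\lambda\le\frac12+\frac{1+X}{64},\qquad\E\frac{\|\be'\|^2}{\lambda}\le\frac{s^2(1+X)}{32}.
\end{equation}
The energy is at most $C\Gamma E_0\big(\min\{1,G^2/(Ns)^2\}+\overline\kappa X/N^2\big)$.
\end{lemma}

\emph{Proof:} In the linear branch $\lambda=1/2$. By \eqref{eq:class} and \eqref{eq:t2}, the inputs have $Z\le2G^2+4\overline\kappa D(\bt)$. Lemma~\ref{lem:avg} then gives $\E\|\be'\|^2\le(s^2+D(\bt))/64$ and the energy bound.

In the modulo branch, both calls have $Z\le N^2R^2/4$. Given its inputs, each call therefore has energy at most $2^{59}\Gamma E_0$ and a centered error with second moment at most $2^{-10}s^2$.

\emph{The test.} Each input is reduced modulo $NR$, so the mean of the inputs is congruent to $\ip{\bs a}{\nabla F(\bt)}$ modulo $R$. The test statistic is thus $[\ip{\bs a}{\be}-\xi]_R$, where $\xi$ is the error of the call. Since $|[x]_R|\le|x|$, Chebyshev's inequality bounds the alarm probability by $2^{-12}(1+X)$. This proves the first part of \eqref{eq:cor}.

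Let $p$ be the probability of no alarm. Without an alarm, either $|\xi|>64s$ or $|[\ip{\bs a}{\be}]_R|\le128s$. A unimodal density $\varphi$ satisfies $\sum_{j\in\mathbb Z}\varphi(x+jR)\le1/R+\max\varphi$, by comparison of the sum with the integral. Applying this to the density of $\ip{\bs a}{\be}\sim\mathcal N(0,\|\be\|^2)$ gives, for $\be\ne\bs0$,
\begin{equation}\label{eq:miss}
p\le2^{-22}+256s\Big(\frac1R+\frac1{\sqrt{2\pi}\,\|\be\|}\Big).
\end{equation}

\emph{The refinement.} Let $\bs u=\bs Q\be$, and let $\bs\xi$ be the error of the second call. The same congruence gives $\bs Q\be'=\bs u-[\bs u-\bs\xi]_{R_d}$. If $|u_i-\xi_i|<R_d/2$, coordinate $i$ of this vector equals $\xi_i$. Otherwise $\max\{|u_i|,|\xi_i|\}\ge R_d/4$, and the coordinate is at most $3\max\{|u_i|,|\xi_i|\}$ in absolute value. In both cases,
\[
(\bs Q\be')_i^2\le9\xi_i^2+9u_i^2\,\mathbf 1\{|u_i|\ge R_d/4\}.
\]
The vector $\bs u$ is uniform on the sphere of radius $\|\be\|$, so $\sum_i\E u_i^4=3\|\be\|^4/(d+2)$. The indicator is at most $\min\{1,16du_i^2/R^2\}$. The refinement uses randomness independent of the test, and therefore
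\[
\E\big[\|\be'\|^2\mid\text{no alarm}\big]\le9\cdot2^{-10}s^2+9\psi\|\be\|^2,\qquad\psi\triangleq\min\{1,48\|\be\|^2/R^2\}.
\]

We claim that $p\psi\le1/1152$. If $\|\be\|\le2^{17}s$, then $\psi\le48\cdot2^{-16}<1/1152$. Otherwise \eqref{eq:miss} gives $p\le2^{-22}+2^{-17}+2^{-9}/\sqrt{2\pi}<1/1152$. On an alarm, $\be'=\be$ and $\lambda=64$. Altogether,
\[
\E\frac{\|\be'\|^2}{\lambda}\le\frac{\|\be\|^2}{64}+18\cdot2^{-10}s^2+18p\psi\|\be\|^2\le\frac{s^2+\|\be\|^2}{32}.
\]
This proves the second part of \eqref{eq:cor}.\done

We now prove the theorem. Let $s_t,W_t,X_t$ be the values after $t$ epochs, and put $V_t\triangleq s_t(1+X_t)$. Since $s_0\ge G/N$, the first epoch discards $\hg$. We may therefore take $\be=\bs0$ initially, which gives $X_0\le1$.

\emph{Step 1: two drift inequalities.} Condition on the outcome of $\COR$ in epoch $t+1$. Lemma~\ref{lem:des} and \eqref{eq:t3}, with $\eta=1/128$, bound the conditional mean of $W_{t+1}$ by
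\[
2\|\be'\|^2+3\eta\big(2W_t+\|\be'\|^2+\lambda^2s_t^2\big)\le3\|\be'\|^2+6\eta W_t+3\eta\lambda^2s_t^2 .
\]
Divide by $\lambda^2s_t^2$ or by $\lambda s_t$, and use $1/\lambda\le2$ and \eqref{eq:cor}. With $\E_t$ denoting expectation given the first $t$ epochs,
\begin{align*}
\E_tX_{t+1}&\le\tfrac{6}{32}(1+X_t)+24\eta X_t+3\eta\le\tfrac38(1+X_t),\\
\E_tV_{t+1}&\le s_t\Big[(1+3\eta)\Big(\tfrac12+\tfrac{1+X_t}{64}\Big)+\tfrac3{32}(1+X_t)+12\eta X_t\Big]\le\tfrac34V_t .
\end{align*}
The last inequality holds because $\frac{131}{128}\cdot\frac{33}{64}+\frac6{32}<\frac34$. In particular, $\E X_t\le1$ for all $t$.

\emph{Step 2: the error.} Let $t_0\ge1$ be the least $t$ with $\mu\Delta4^{-t}<G^2/N^2$. For $t\le t_0$ the scale is deterministic, with $s_t^2=\mu\Delta4^{-t}$. For $t\ge t_0$ we have $s_t\le64G/N$, because the scale grows only from values below $G/N$. Also $W_t\le s_tV_t$ and $\E V_{t_0}\le2G/N$. Step 1 now gives
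\begin{equation}\label{eq:W}
\E W_t\le\begin{cases}\mu\Delta\,4^{-t},&t\le t_0,\\ 128\,(G/N)^2(3/4)^{t-t_0},&t\ge t_0.\end{cases}
\end{equation}
The error after $t$ epochs is at most $\E W_t/\mu$. Since $G^2/N^2\le\mu\Delta4^{1-t_0}$, it is at most $512\Delta(3/4)^t$ for all $t$.

\emph{Step 3: the cost of an epoch.} In the call to $\DES$, the ratio $B/(\lambda s_t)^2$ has mean at most $\E[8X_t+(1+X_t)/16+1]\le10$. By Lemmas~\ref{lem:des} and \ref{lem:cor}, the energy of epoch $t+1$ is at most
\begin{equation}\label{eq:epoch}
C\Gamma E_0\Big(\E\min\Big\{1,\frac{G^2}{N^2s_t^2}\Big\}+\frac{\overline\kappa}{N^2}\Big).
\end{equation}
The epoch makes $O(\sqrt\kappa)$ calls to $\AVG$ with $1/\zeta\le C\overline\kappa/\sqrt\kappa$. It makes at most three other calls, each with $1/\zeta\le C(\overline\kappa+\min\{N^2,G^2/s_t^2\})$. Use Lemma~\ref{lem:avg} and the inequality $\log(1+bx)\le b\log(1+x)$ for $b\ge1$. Every epoch then has at most $C\ell(1)$ slots, and at most $C\ell(\Lambda)$ slots if $t<t_0$ and $s_t^2\ge\mu\epsilon$. Together with Step 2, this proves part a).

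\emph{Step 4: the total cost.} Let $K$ be the last slot of epoch $t_\epsilon$, defined as follows.

If $\Lambda\le1/256$, then $\mu\epsilon\ge128G^2/N^2$. Take $t_\epsilon=\lceil\log_4(\Delta/\epsilon)\rceil$, which is smaller than $t_0$. By \eqref{eq:W}, $\E W_t\le\mu\epsilon$ for all $t\ge t_\epsilon$. For $t<t_\epsilon$ we have $s_t^2>\mu\epsilon$. So the minima in \eqref{eq:epoch} form a geometric series with sum at most $8\Lambda/3\le C\log(1+\Lambda)$.

If $\Lambda>1/256$, take $t_\epsilon=t_0+\lceil\log_{4/3}(256\Lambda)\rceil$. Again \eqref{eq:W} gives $\E W_t\le\mu\epsilon$ for $t\ge t_\epsilon$. The minima in \eqref{eq:epoch} sum to at most $4/3+t_\epsilon-t_0\le C\log(1+\Lambda)$. In this case $\ell(1)\le256\,\ell(\Lambda)$. Moreover, $t_0\le1+\log_4(128\Delta/\epsilon)$ and $\Lambda\le\Delta/(2\epsilon)$.

In both cases $t_\epsilon\le C\log(\Delta/\epsilon)$, and part b) follows from Step 3.

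Steps 1 and 2 used only the error bounds of Lemma~\ref{lem:avg}, so they apply to the phase-only version. Using $\Gamma=1$ and $J\le1+\chi/(N\zeta)$ in Steps 3 and 4 proves part c).\done

\subsection{Proof of Theorem \ref{th:converse}}

Fix a protocol with error at most $\epsilon$ and energy at most $\En$ on all of $\mathcal F$. Translate so that $\bt_0=\bs0$, and put $g=G/\sqrt d$. We use the losses
\[
f_n(\bt)=\frac\mu2\|\bt\|^2-\ip{\bs b_n}{\bt},\qquad\bs b_n\in[-g,g]^d .
\]
Let $\bar{\bs b}$ be the mean of the $\bs b_n$. Then $\nabla f_n(\bt^*)=\bar{\bs b}-\bs b_n$ and $F(\bt)-F(\bt^*)=\|\mu\bt-\bar{\bs b}\|^2/(2\mu)$. All these instances lie in $\mathcal F$. Under any prior on the $\bs b_n$, the energy per node is therefore at most $\En$, and
\begin{equation}\label{eq:mse}
\E\Big\|\sum_n\bs b_n-N\mu\bt_K\Big\|^2\le2\mu N^2\epsilon=\frac{dg^2}{\Lambda}.
\end{equation}

Let $\mathcal T$ denote all channel outputs and gains. For a set $S$ of nodes, let $\bs b_S=(\bs b_n)_{n\in S}$, and let $U_S$ consist of the seed and $(\bs b_n)_{n\notin S}$.

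\begin{lemma}\label{lem:info}
For every prior and every set $S$,
\[
I(\bs b_S;\mathcal T\mid U_S)\le\frac{|S|\mu_h^2+\sigma_h^2}{2\sigma_w^2}\sum_{n\in S}\sum_{k=1}^K\E\|\bs x_{n,k}\|^2 .
\]
\end{lemma}

\emph{Proof:} Apply the chain rule, revealing in each slot first the gains and then the output. The gains are independent of the data and of the past, so they contribute nothing. Given $U_S$, the past and the current gains, the part of $\bs y_k$ due to nodes outside $S$ is known. Put $\bs r_k=\sum_{n\in S}h_{n,k}\bs x_{n,k}$. The contribution of $\bs y_k$ is at most the entropy of $\bs r_k+\bs w_k$ minus that of $\bs w_k$. This is at most
\[
\frac d2\log\Big(1+\frac{\E\|\bs r_k\|^2}{d\sigma_w^2}\Big)\le\frac{\E\|\bs r_k\|^2}{2\sigma_w^2}.
\]
The current gains are independent of the current signals, so
\begin{equation}\label{eq:rx}
\E\|\bs r_k\|^2=\mu_h^2\,\E\Big\|\sum_{n\in S}\bs x_{n,k}\Big\|^2+\sigma_h^2\sum_{n\in S}\E\|\bs x_{n,k}\|^2 .
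\end{equation}
The Cauchy--Schwarz inequality completes the proof.\done

\emph{Part a).} Let the $\bs b_n$ be independent and uniform on $[-g,g]^d$. Some node $n$ has expected energy at most $\En$; take $S=\{n\}$. By \eqref{eq:mse}, $\bs b_n$ can be estimated from $(U_S,\mathcal T)$ with mean squared error at most $dg^2/\Lambda$. Hence
\[
I(\bs b_n;\mathcal T\mid U_S)\ge d\log(2g)-\frac d2\log\frac{2\pi\mathrm eg^2}{\Lambda}=\frac d2\log\frac{2\Lambda}{\pi\mathrm e}.
\]
By Lemma~\ref{lem:info}, the left side is at most $\frac d2(1+\chi)\En/E_0$. This proves part a).

\emph{Part b).} The idea is that the data of one group of nodes can be predicted in two ways: from the other groups alone, and by subtracting the other groups from the estimated sum. We choose a prior under which the two prediction errors are almost uncorrelated. Combining the predictions then beats the first one, so the transcript must carry information about the group.

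Form $N'=\lfloor N/m\rfloor$ disjoint groups $S_1,\dots,S_{N'}$ of $m$ nodes each. Set $\bs b_n=g\bs c_j$ for $n\in S_j$, where $\bs c_j\in\{-1,1\}^d$, and set $\bs b_n=\bs0$ for the remaining nodes. Let $a=\omega^{-1/3}\ge3$. Independently for each coordinate $i$, draw $\vartheta_i\in[-1,1]$ with $(1+\vartheta_i)/2\sim\mathrm{Beta}(a/2,a/2)$. Given $\bs\vartheta$, the signs $c_{j,i}$ are independent with mean $\vartheta_i$. Write $U_j=U_{S_j}$. We have $\E\vartheta_i^2=1/(a+1)$, and by conjugacy
\[
\E[\bs c_j\mid U_j]=\E[\bs\vartheta\mid U_j]=\frac{\sum_{l\ne j}\bs c_l}{N'-1+a}.
\]
The two prediction errors are
\[
\bs\xi_j\triangleq\bs c_j-\E[\bs c_j\mid U_j],\qquad\bs\Xi\triangleq\sum_l\bs c_l-\frac{N\mu}{mg}\bt_K .
\]
The number $P_0\triangleq\E\|\bs\xi_j\|^2$ does not depend on $j$. By Jensen's inequality, $d(1-1/a)\le P_0\le d$. By \eqref{eq:mse},
\[
\E\|\bs\Xi\|^2\le P_1\triangleq\frac{d}{m^2\Lambda}=\frac{dN^2\omega}{m^2}.
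\]
Let bars denote averages over $j$. Then $\bar{\bs\xi}=a\bar{\bs c}/(N'-1+a)$, and so
\[
\E\|\bar{\bs\xi}\|^2=\frac{a^2}{(N'-1+a)^2}\cdot\frac{d(N'+a)}{N'(a+1)}\le\frac{da}{N'^2}.
\]
Here we used $(N'+a)/(N'-1+a)\le(a+1)/a$ and $N'\le N'-1+a$. Since $N\le2mN'$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:corr}
\E\ip{\bar{\bs\xi}}{\bs\Xi}\le2d\sqrt{a\omega}=2d\omega^{1/3}.
\end{equation}

Let $v_j=\E\|\bs c_j-\E[\bs c_j\mid U_j,\mathcal T]\|^2$. Both $\bs c_j-\bs\xi_j$ and $\bs c_j-\bs\Xi$ are functions of $(U_j,\mathcal T)$. Hence $v_j\le\E\|(1-\alpha)\bs\xi_j+\alpha\bs\Xi\|^2$ for all $\alpha\in[0,1]$. Averaging over $j$ and using \eqref{eq:corr},
\[
\bar v\le(1-\alpha)^2P_0+4\alpha d\omega^{1/3}+\alpha^2P_1 .
\]
It follows that $P_0-\bar v\ge2\alpha d(1-3\omega^{1/3})-\alpha^2(d+P_1)$. The choice $\alpha=d(1-3\omega^{1/3})/(d+P_1)$ gives
\begin{equation}\label{eq:gain}
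P_0-\bar v\ge d(1-3\omega^{1/3})^2\frac{m^2\Lambda}{1+m^2\Lambda}.
\end{equation}

On the other hand, orthogonality and Pinsker's inequality give
\[
P_0-v_j=\E\big\|\E[\bs c_j\mid U_j,\mathcal T]-\E[\bs c_j\mid U_j]\big\|^2\le2\sum_{i=1}^dI(c_{j,i};\mathcal T\mid U_j)\le2I(\bs c_j;\mathcal T\mid U_j).
\]
The last step holds because the coordinates of $\bs c_j$ are independent given $U_j$. Averaging over $j$ and applying Lemma~\ref{lem:info},
\[
P_0-\bar v\le\frac{m\mu_h^2+\sigma_h^2}{\sigma_w^2}\cdot\frac{N\En}{N'}.
\]
Comparison with \eqref{eq:gain} proves part b).\done

\subsection{Proof of Theorem \ref{th:sharp}}\label{app:sharp}

The hypotheses say that $\omega\to0$ and $\Lambda\to0$, and they imply $N\to\infty$. For each fixed $m$, Theorem~\ref{th:converse}b) gives $\liminf\En^*/(E_0\Lambda)\ge1/(1+\chi/m)$. Letting $m\to\infty$ proves the lower bound.

For the upper bound, fix $\gamma\in(0,1/2)$. By spreading over a fixed number of slots (Remark~\ref{rem:spread}), we may assume $\chi\le1$ and $\Gamma\le1+\gamma$. The protocol has three stages, and nearly all its energy goes into the second. We use the identity $N^{-2}=\omega\Lambda$ repeatedly.

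\emph{Stage 1.} Run ZGMA to error $\epsilon/\gamma$, and call the result $\bt'$. Thus $\E D(\bt')\le\mu\epsilon/\gamma$. By \eqref{eq:energy} and $\omega\log(1/\omega)\to0$, the energy is at most $(C\gamma+o(1))E_0\Lambda$.

\emph{Stage 2.} Set $\hg=\AVG(\nabla f_n(\bt');\,2\mu\epsilon(1-\gamma),\,\omega^2)$, and let $\be=\hg-\nabla F(\bt')$. By \eqref{eq:t2} and Minkowski's inequality, the inputs satisfy
\[
\E Z\le\big(G+\sqrt{2\overline\kappa\mu\epsilon/\gamma}\big)^2=(1+o(1))G^2 .
\]
Lemma~\ref{lem:avg} gives $\E\|\be\|^2\le2\mu\epsilon(1-\gamma+o(1))$. The energy is at most $(\frac{1+\gamma}{1-\gamma}+o(1))E_0\Lambda$.

\emph{Stage 3.} Run $\DES(\bt',\hg;\sqrt{\mu\epsilon},\eta)$ with $\eta=\gamma^3/(80\kappa)$, and output the new anchor $\bt''$. Eventually $\E B\le5\mu\epsilon/\gamma$. By Lemma~\ref{lem:des}, the energy is $O(E_0/N^2)=o(E_0\Lambda)$. By the same lemma and \eqref{eq:t1},
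\[
\E\|\nabla F_{\be}(\bt'')\|^2\le2\kappa\eta\,\E B\le2\mu\epsilon\,(\gamma/4)^2 .
\]
Since $\nabla F=\nabla F_{\be}-\be$ and $\sqrt{1-\gamma}\le1-\gamma/2$, Minkowski's inequality gives, eventually,
\[
\E[F(\bt'')]-F(\bt^*)\le\frac{\E\|\nabla F(\bt'')\|^2}{2\mu}\le\epsilon\Big(\sqrt{1-\gamma+o(1)}+\frac\gamma4\Big)^2\le\epsilon .
\]

The total energy is at most $(1+C\gamma+o(1))E_0\Lambda$, and $\gamma$ is arbitrary. Since $N\Lambda=\sqrt{\Lambda/\omega}$, the three stages take $O(\log^2(1/\epsilon))$, $O(\log(1/\epsilon))$ and $O(1)$ slots, respectively.\done

\emph{The statement on power control.} Let $|h_{n,k}|\le h_{\max}$, and let $\bs x_{n,k}$ depend also on $h_{n,k}$. Put $m_2=\mu_h^2(1+\chi)$, the second moment of the gains. Given the data, the seed and the past, the vectors $h_{n,k}\bs x_{n,k}$ are independent over $n$. Bound their conditional means by the Cauchy--Schwarz inequality and their conditional variances by their second moments. In place of \eqref{eq:rx}, this gives
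\[
\E\|\bs r_k\|^2\le(|S|m_2+h_{\max}^2)\sum_{n\in S}\E\|\bs x_{n,k}\|^2 .
\]
The rest of the converse is unchanged, and it yields $(1-o(1))E_0\Lambda/(1+\chi)$. For achievability, multiply each signal of the three-stage protocol by $h_{n,k}/\sqrt{m_2}$. This leaves the energy unchanged and produces effective gains $h_{n,k}^2/\sqrt{m_2}$, whose mean is $\sqrt{m_2}$. Theorem~\ref{th:sharp} applied to these gains gives the matching upper bound.\done

\subsection{Proofs of Corollaries \ref{cor:law} and \ref{cor:convex}}

\emph{Corollary~\ref{cor:law}.} Since $\omega\le1/216$, Theorem~\ref{th:converse} with $m=1$ gives
\[
\frac{(1+\chi)\En^*}{E_0}\ge\max\Big\{\frac{\Lambda}{4(1+\Lambda)},\ \log\frac{2\Lambda}{\pi\mathrm e}\Big\}.
\]
The first entry is at least $\frac1{10}\log(1+\Lambda)$ for $\Lambda\le6$, and the second is for $\Lambda\ge6$.

For the upper bounds, put $H=2\mu\Delta/G^2$, so that $\Delta/\epsilon=H/\omega$. If $\Lambda\le1$, then $n_*=1/\omega$, and
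\[
\frac{\overline\kappa}{N^2}\log\frac\Delta\epsilon=\Lambda\,\frac{\overline\kappa\log(Hn_*)}{n_*}\le\Lambda .
\]
If $\Lambda>1$, then $n_*=N^2$, and the same quantity equals $(\overline\kappa/n_*)\log(Hn_*\Lambda)\le1+\log\Lambda$. In both cases it is at most $C\log(1+\Lambda)$. Parts b) and c) of Theorem~\ref{th:main} complete the proof.\done

\emph{Corollary~\ref{cor:convex}.} Add $\frac\mu2\|\bt-\bt_0\|^2$ to every $f_n$, with $\mu=\epsilon/r_0^2$. The error for $F$ exceeds the regularized error by at most $\mu r_0^2/2=\epsilon/2$. In particular, the regularized minimizer $\bt_\mu$ satisfies $F(\bt_\mu)-F(\bt^*)\le\epsilon/2$. The regularized local gradients at $\bt_\mu$ are $\nabla f_n(\bt_\mu)-\nabla F(\bt_\mu)$. By Lemma~\ref{lem:std}, their mean square is at most
\[
\frac1N\sum_n\|\nabla f_n(\bt_\mu)\|^2\le2G^2+2\overline L\epsilon\triangleq G_\mu^2 .
\]
Apply Theorem~\ref{th:main}b) with target error $\epsilon/2$, with $G_\mu$ in place of $G$, and with $\Delta=Lr_0^2/2+G_\mu^2/\mu$. Both condition numbers are $O(1/\epsilon)$, and every logarithm in the theorem is $O(\log(1/\epsilon))$. This gives the two bounds.\done

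\end{document}
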